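# A SHORT PROOF OF THE MULTICLASS ONE-INCLUSION DENSITY BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinstein, Bartlett and Rubinstein showed that, for $q>1$, the one-inclusion hypergraph of a nonempty class $C\subseteq\{0,\ldots,q-1\}^n$ has density at most $(2^{\lceil\log_2 q\rceil}-1)\,\Psi_B\text{-dim}(C)$. This note proves their bound, with the leading factor replaced by $1$, by a single induction on $n$. The argument only counts words. It does not assume the binary case, and it uses no encoding, averaging, shifting or linear algebra. The sharper inequality is already known; our contribution is the short proof.

## 1. Density Bound & Mistake Bound by Counting

The purpose of this note is to give a self-contained proof of [9, Theorem 2]. Fix an integer $q>1$ and let $Y=\{0,\ldots,q-1\}$. Write $\pi_i$ for the map that deletes the $i$th coordinate of a word. It partitions a class $C\subseteq Y^n$ into $|\pi_iC|$ fibres, which we call the *lines* in direction $i$. The *one-inclusion hypergraph* has vertex set $C$, and its hyperedges are the lines with at least two words. Its density $dens(C)$ is the number of hyperedges divided by $|C|$. The number of hyperedges is at most

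$$e(C)\;=\;\sum_{\text{lines }L}\bigl(|L|-1\bigr)\;=\;\sum_{i=1}^n\bigl(|C|-|\pi_iC|\bigr),$$

and it is $e(C)$ that we will bound. Capacity is measured as in Ben-David *et al.* [1].

**Definition 1.** *A translation is a map $Y\to\{0,1,\star\}$, and $\Psi_B$ is the family of all translations. Given $\Psi\subseteq\Psi_B$, a nonempty class $C\subseteq Y^n$ is said to $\Psi$-shatter $S\subseteq[n]$ if there are $\psi_i\in\Psi$, $i\in S$, such that*

$$\{0,1\}^S\;\subseteq\;\bigl\{(\psi_i(c_i))_{i\in S}\;:\;c\in C\bigr\}.$$

*The largest size of such a set $S$ is $\Psi\text{-dim}(C)$.*

Allowing repeated coordinates in a shattered tuple can only increase the dimension, so our upper bounds hold under that convention too. The main result is as follows.

**Theorem 2.** *Let $\Psi$ be $\Psi_B$, or any family that contains, for each label $a\geq1$, a translation $\tau_a$ sending $a$ to $1$ and every smaller label to $0$. Then every nonempty $C\subseteq Y^n$ satisfies*

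$$e(C)\;\leq\;\Psi\text{-dim}(C)\,|C|. \tag{1.1}$$

*Consequently, with $k=\lceil\log_2q\rceil$,*

$$dens(C)\;\leq\;\Psi_B\text{-dim}(C)\;\leq\;(2^k-1)\,\Psi_B\text{-dim}(C)\;\leq\;(2q-3)\,\Psi_B\text{-dim}(C). \tag{1.2}$$

Taking $\tau_a(y)=\mathbf 1[y\geq a]$ bounds the density by the pseudo-dimension, as first claimed in [8, Theorem 52]. Taking $\tau_a(y)=\mathbf 1[y=a]$ bounds it by the graph dimension. Both bounds were proved by Simon and Szörényi [10]. (We rely on the abstract of [10] and the account in [9] for those results, and have not been able to compare their proof with ours.)

The proof in [9] encodes labels as bit strings, chooses an encoding by averaging, invokes the binary density theorem, and then compares the dimensions of the two classes. More recently, Pabbaraju [7] bounded $e(C)/|C|$ by the DS dimension, which is at most the graph dimension. He counts within a basis of monomials supplied by a spanning lemma of Hanneke *et al.* [4]. That lemma is itself proved by induction on $n$, using polynomial interpolation, a peeling order and a triangular evaluation matrix. We do not recover the DS bound, but for Theorem 2 an induction alone suffices.

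Our argument follows the plan of the binary induction of Haussler, Littlestone and Warmuth [5, Lemma 2.4]. Chepoi *et al.* [2] extended that induction to products of graphs by contracting edges, with a constant that depends on the factors. We instead split $C$ into layers, as Haussler and Long [6] do in generalizing Sauer's lemma; the condition on $\tau_a$ comes from their GP-dimension. As in [7], we express $e(C)$ through projections. The observation joining these ideas is that *the projection of a layer lies in the corresponding layer of the projection*. Because of it, no hyperedge has to be followed through the induction.

The mistake bound of [9, Corollary 3] also follows without its leading factor.

**Corollary 3.** *Let $\Psi$ be as in Theorem 2, and let $\mathcal F\subseteq Y^{\mathcal X}$ be a nonempty family whose restrictions to finite sets have $\Psi$-dimension at most $d$. Given $n-1$ i.i.d. points labelled by a member of $\mathcal F$, the multiclass one-inclusion prediction strategy errs on a further independent point from the same distribution with probability at most $d/n$.*

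### 1.1. Proof of the Density Bound

Let $C\subseteq Y^n$ with $n\geq1$, and write its words as $ua$ with $u\in Y^{n-1}$ and $a\in Y$. The *layers* of $C$ are the following subsets of $Y^{n-1}$:

$$C_0=\pi_nC,\qquad C_a=\{u\;:\;ua\in C\text{ and }ub\in C\text{ for some }b<a\}\quad(1\leq a<q).$$

We count the words in the layers (Lemma 4), bound their dimensions (Lemma 5), and add up.

**Lemma 4.** *We have $|C|=\sum_{a\geq0}|C_a|$, and $|\pi_iC|\geq\sum_{a\geq0}|\pi_i(C_a)|$ for each $i<n$.*

*Proof.* If the labels extending $u\in\pi_nC$ to a word of $C$ are $a_1<\cdots<a_m$, then $u$ lies in exactly $m$ layers, namely $C_0,C_{a_2},\ldots,C_{a_m}$. This gives the equality.

Deleting a coordinate $i<n$ leaves last labels unchanged. So the words of $C$ that witness $u\in C_a$ become words of $\pi_iC$ that witness $\pi_iu\in(\pi_iC)_a$. Hence $\pi_i(C_a)\subseteq(\pi_iC)_a$ for all $a\geq0$, and the equality applied to $\pi_iC$ gives the inequality. □

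**Lemma 5.** *Let $\Psi$ be as in Theorem 2, let $C$ be nonempty, and put $d=\Psi\text{-dim}(C)$. Then $\Psi\text{-dim}(C_0)\leq d$, and $\Psi\text{-dim}(C_a)\leq d-1$ for each nonempty $C_a$ with $a\geq1$.*

*Proof.* A set shattered by $C_0$ is shattered by $C$. For $a\geq1$, each $u\in C_a$ has extensions $ua,ub\in C$ with $\tau_a(a)=1$ and $\tau_a(b)=0$. So if $C_a$ shatters $S$, then $C$ shatters $S\cup\{n\}$, using the same translations on $S$ and $\tau_a$ on coordinate $n$. □

*Proof of Theorem 2.* We prove (1.1) by induction on $n$. For $n=0$ both sides vanish. Let $n\geq1$ and $d=\Psi\text{-dim}(C)$. Then

$$\begin{aligned}
e(C)&=\bigl(|C|-|C_0|\bigr)+\sum_{i<n}\bigl(|C|-|\pi_iC|\bigr)\\
&\leq\sum_{a\geq1}|C_a|+\sum_{a\geq0}e(C_a)&&\text{by Lemma 4}\\
&\leq\sum_{a\geq1}|C_a|+d\,|C_0|+(d-1)\sum_{a\geq1}|C_a|&&\text{by Lemma 5 and induction}\\
&=d\,|C|&&\text{by Lemma 4,}
\end{aligned}$$

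where empty layers contribute zero throughout. This proves (1.1). For (1.2), take $\Psi=\Psi_B$ and recall that $dens(C)\leq e(C)/|C|$. Finally, $1\leq2^{k-1}\leq q-1$ gives $1\leq2^k-1\leq2q-3$. □

### 1.2. Proof of the Mistake Bound

The deduction is the standard orientation argument of [5, 8], included for completeness. An *orientation* chooses a head in every line. The *outdegree* of a word is the number of lines through it whose head is another word. The strategy restricts $\mathcal F$ to the $m\leq n$ distinct training and test points, obtaining a class $C\subseteq Y^m$. It fixes an orientation of least maximum outdegree, depending only on that set of points. If the test point is a training point, it repeats the known label. Otherwise the words consistent with the training labels form a line, and it predicts according to the head of that line.

*Proof of Corollary 3.* We first find an orientation with all outdegrees at most $d$. Each word lies on $m$ lines, one per direction, so we may assume $m>d$. Every nonempty $D\subseteq C$ has dimension at most $d$, so by (1.1) it meets $\sum_i|\pi_iD|\geq(m-d)|D|$ lines of $C$. Hall's theorem [3] states that a finite family of finite sets has distinct representatives if, for every $r$, any $r$ of the sets together contain at least $r$ elements. Apply it to the family containing, for each word, $m-d$ copies of the set of lines through that word. Each word receives $m-d$ of its lines, and no line is given out twice. Make each word the head of the lines it receives, and choose the remaining heads arbitrarily. All outdegrees are then at most $d$.

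Now fix the $n$ points and let each in turn be the test point. Each mistake corresponds to a different line through the target's word whose head is another word, so there are at most $d$ mistakes. Since the points are exchangeable, the probability of a mistake on the last one is at most $d/n$. □
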